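# Planning to Communicate with Uncontrolled Dynamics and Fixed Delays: Time $N^{\Theta(\log\log N)}$ under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, You and Zhang gave quasi-polynomial algorithms for several learning-to-communicate (LTC) problems with quasi-classical (QC) information structures. When actions drive the state, a quasi-polynomial lower bound is already known for a single agent, so the difficulty of communication itself has remained unclear. We isolate it by studying planning with an uncontrolled state, additive rewards, $\gamma$-observable emissions, delayed baseline sharing, and communication based on common information. For a fixed number of agents, a fixed delay and a fixed $\gamma$, we give a randomized planner that runs in time $N^{O(\log\log 4M)}$. Here $N$ bounds the model size and the inverse accuracy, and $M\le N$ is the number of communication actions. This improves $N^{O(\log N)}$ to $N^{O(\log\log N)}$. Under the randomized Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor, already for two agents, delay two, and any fixed $\gamma\in(0,1)$.

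## I. Introduction

In learning-to-communicate, a team optimizes what its members tell each other along with how they act [4]. Liu, You and Zhang [1] placed this problem in the common-information framework [5]. They identified conditions under which additional sharing preserves a quasi-classical information structure, and solved several such problems by dynamic programming over logarithmically long windows of the common information. Enumerating those windows takes time $N^{O(\log N)}$.

For controlled dynamics this cannot be improved under ETH, because observable POMDPs already require that much time [3]. That lower bound involves no communication. The hardness lemmas of [1, §III] do not settle the matter either, since each drops one of the conditions behind the algorithm.

We therefore remove control of the state and keep communication. Each agent observes an uncontrolled Markov chain and collects its own term of the team reward. All observations become public after $d$ steps, and the team may pay to disclose some of them sooner. This is the LTC version of [2, Example 5]. Once the communication strategy is fixed, optimal control is myopic. Moreover, the baseline supersedes every message within $d$ steps. One might expect a polynomial algorithm. Under randomized ETH there is none, although the quasi-polynomial bound is far from tight.

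**Contributions.** All results concern planning in the model of Definition II.1, with a fixed observability constant.

(i) Under randomized ETH, planning takes time $N^{\Omega(\log\log N)}$ with two agents, delay two, and a menu of event triggers. For each large fixed menu size $M$, the exponent is $\Omega(\log\log M)$.

(ii) Under the same hypothesis, $N^{\Omega(\log\log N)}$ also holds for the standard subset menu of [1] with a flat price per observation, when the number of agents is part of the input.

(iii) For a fixed number of agents and a fixed delay, a randomized planner runs in time $N^{O(\log\log 4M)}$. This matches (i).

### I-A. Related Work

**Communication-control optimization.** Dynamic programs for choosing communication and control together appear in [6], and the linear-quadratic case is treated in [7]. The closest finite-time guarantees are those of [1], which build on [2].

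**Observable POMDPs.** We use the filter stability theorem of [3]. Quasi-polynomial planning was recently extended to decodable channels [8]. Testing consistency with a hidden random index goes back to [9], and hiding such an index behind a noisy channel for logarithmically many steps is the idea of the lower bound in [3]. Those reductions let actions write into the state. Ours cannot, and uses the sum-check protocol [10] over larger alphabets [11] instead.

**Nested Monte Carlo.** Our estimator is a recursive form of multilevel Monte Carlo [12], as used for nested expectations and Bellman equations in [13, 14]. Reusing one sample under many likelihood ratios follows [15]. The new step is to arrange the LTC recursion so that a single sample serves all communication actions.

## II. Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$. Logarithms are in base two, and $\oplus$ is addition modulo two.

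### II-A. Problem Formulation

There are $n$ agents and $H$ steps. An *item* is an individual observation $o_{i,t}$, labelled by its agent and time.

**Definition II.1** (Uncontrolled LTC with delay $d\ge1$).

(a) *Dynamics.* We have $s_1\sim\mu_1$, $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h)$, and $o_h=(o_{1,h},\dots,o_{n,h})\sim\mathbb O_h(\cdot\mid s_h)$.

(b) *Baseline sharing.* At the start of step $h$, the joint observation $o_{h-d}$ enters the common information $c_{h^-}$. Let $\Lambda_h$ be the set of labels of undisclosed items with times in $(h-d,h]$. An agent's private information consists of its own items in $\Lambda_h$.

(c) *Additional sharing.* The joint communication action $m_h\in\mathcal M_h$ is chosen as a function of $c_{h^-}$. Agent $i$ applies a given map $\phi_{i,h}$ to its private information and $m_{i,h}$, which selects some of its private items. The message $z_h$ consists of $m_h$ and the selected items. It is added to the common information, giving $c_{h^+}$, at cost $\kappa_h=\mathcal K_h(z_h)\in[0,1]$.

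(d) *Control.* Agent $i$ chooses $a_{i,h}$ from $c_{h^+}$ and its private information. The reward is $r_h=\sum_i\mathcal R_{i,h}(s_h,a_{i,h})\in[0,1]$. Control actions are neither stored nor shared.

A strategy $g$ has value $J(g)=\mathbb E\sum_h(r_h-\kappa_h)$. It is *$\epsilon$-team-optimal* if $J(g)\ge J^*-\epsilon$, where $J^*$ is the optimal value.

In the *subset menu*, $m_{i,h}$ lists the items to disclose. As in [1, Assumption II.1], the selection may also depend on the values of the items, so a communication action can be an event trigger.

**Assumption II.2** ($\gamma$-observability). For every $h$ and all state distributions $\mu,\mu'$, we have $\|\mathbb O_h^\top\mu-\mathbb O_h^\top\mu'\|_1\ge\gamma\|\mu-\mu'\|_1$.

No control action influences anyone's information, so these problems are strictly QC. They satisfy Assumptions III.1, III.4 and III.5 of [1]. Additivity makes each one-step control problem polynomial-time solvable for fixed $n,d$. Our hard instances also satisfy the remaining Assumption III.7 of [1]: the emission stays injective on state distributions when any one agent is removed.

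### II-B. Computational Model and Cited Results

Models are given by rational tables, and $\epsilon\in(0,1]$. Let $M=\max_h|\mathcal M_h|$. Let $N\ge4$ bound $H$, $1/\epsilon$, $M$, the bit length of the entries, and the sizes of the state space $\mathcal S$ and of the joint observation and action spaces.

A *planner with running time $T$* takes time $T$ to output a deterministic strategy, each of whose decisions can be computed in time $T$. The strategy must be $\epsilon$-team-optimal with probability at least $2/3$.

Randomized ETH (rETH) states that, for some $c>0$, 3SAT on $v$ variables has no bounded-error algorithm with running time $O(2^{cv})$. Call a CNF formula *simple* if its clauses have width at most three, each variable occurs at most three times, and it has at most one solution.

**Fact II.3** ([16, 17]). Under rETH, there is $c_0>0$ such that satisfiability of simple formulas on $v$ variables cannot be decided in randomized time $O(2^{c_0v})$.

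Indeed, by [17], if 3SAT with at most one solution has randomized $2^{\alpha v}$-time algorithms for all $\alpha>0$, then so does 3SAT. The sparsification lemma [16] rewrites such a formula, in time $2^{\alpha v}\mathrm{poly}(v)$, as a disjunction of at most $2^{\alpha v}$ 3-CNFs with $O_\alpha(v)$ clauses on the same variables. Each has at most one solution. Replacing the occurrences of each variable by copies joined in a cycle of implications makes it simple, with $O_\alpha(v)$ variables.

**Fact II.4** (Filter stability; [3, Theorem 1.2 and §4]). There is an absolute constant $C$ with the following property. Under Assumption II.2, if $0<\eta<1/2$ and $\ell\ge C\gamma^{-4}\log(|\mathcal S|/\eta)$, then
$$\mathbb E\,\big\|\mathbb P(s_{t+\ell+1}=\cdot\mid o_{1:t+\ell})-\psi_t(o_{t+1:t+\ell})\big\|_1\le\eta .$$
Here $\psi_t$ is computed by a Bayes filter started from the uniform distribution at time $t+1$. We take it to be uniform on windows of likelihood zero.

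**Fact II.5** (Nemirovski's inequality [18]). For independent copies $Y_1,\dots,Y_m$ of a random vector $Y\in\mathbb R^D$,
$$\mathbb E\Big\|\frac1m\sum_jY_j-\mathbb EY\Big\|_\infty^2\le\frac{\tau^2}{m}\,\mathbb E\|Y\|_\infty^2,\qquad \tau=O\big(\sqrt{\log 2D}\big).$$

## III. Hardness from Communication Alone

Proofs for this section are in §A.

**Theorem III.1** (Two agents). Fix a rational $\gamma\in(0,1)$ and assume rETH. There are $c>0$ and $M_0$ such that the following hold for $\gamma$-observable uncontrolled LTC with $n=2$, $d=2$ and $\epsilon=1$.

(a) No planner runs in time $O(N^{c\log\log N})$.

(b) For each fixed $M\ge M_0$, no planner for menus of size at most $M$ runs in time $O(N^{c\log\log M})$.

Delay two is the smallest possible here. If $d=1$, the next baseline step discloses everything that a message could have disclosed. Maximizing the current payoff is then optimal and takes polynomial time.

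Theorem III.1 uses event triggers. With more agents, the subset menu suffices.

**Theorem III.2** (Subset menus). Fix a rational $\gamma\in(0,1)$ and assume rETH. Consider $\gamma$-observable uncontrolled LTC with $d=2$, $\epsilon=1$, subset menus, and price $1/(2n)$ per disclosed item. There are $c>0$ and $n_0$ such that, for each fixed $n\ge n_0$, no planner runs in time $O(N^{c\log n})$. When $n$ is part of the input, none runs in time $O(N^{c\log\log N})$.

### III-A. A Verifier That Forgets Old Messages

An uncontrolled state cannot record the team's decisions, but it can record its own coin tosses. We therefore need a proof system whose checks involve only those coins and the last two messages.

Let $\rho_1,\dots,\rho_L$ be uniform in a field $\mathbb F_q$ and let $I$ be uniform in $[L]$, all independent. For $0\le h\le2L$, put
$$\theta_h=(I,\rho_I,\rho_{h-1},\rho_h,\rho_{h+1}),$$
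where an entry $\rho_j$ is blank unless $1\le j\le\min\{h+1,L\}$. This is a Markov chain on at most $L(q+1)^4$ states.

A *prover* is a sequence of messages $m_0,\dots,m_{2L}$ in which $m_h$ is a function of $\rho_1,\dots,\rho_{h-1}$ only.

**Lemma III.3.** Let $\Phi$ be a simple formula on $bL$ variables, with $b\ge2$. There are a prime $q\le12b2^b$ and a message set $\mathcal X$ of size $K=2^{O(b^22^b)}$, both depending only on $b$, and efficiently computable checks $\mathrm{Acc}_h(\theta_h,m_{h-1},m_h)\in\{0,1\}$ for $h\in[2L]$, with the following properties.

(a) If $\Phi$ is unsatisfiable, some prover always passes every check.

(b) If $\Phi$ is satisfiable, every prover fails some check with probability at least $2^{-L}/L$.

Moreover, $\mathrm{Acc}_1$ does not depend on $m_0$.

Each message of $\log K$ bits eliminates about $\log\log K$ Boolean variables. An observable channel can keep $I$ hidden for $\Theta(\log N)$ steps with probability $1/\mathrm{poly}(N)$. Together these let us encode $\Theta(\log N\log\log K)$ variables.

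### III-B. Triggers as Commitments

We now build a two-agent problem $\mathcal L(\Phi)$. Its steps are numbered $0,\dots,2L$.

- **State.** Draw independent uniform tokens $\omega_h=(x_h,\xi_h,\sigma_h)\in\mathcal X\times\{0,1\}\times\{\pm1\}$ for $h\ge-1$. The state is $s_h=(\theta_h,\omega_{h-1},\omega_h)$.
- **Observations.** Agent 1 sees $s_h$ with probability $1/3$ and otherwise sees nothing. Independently, agent 2 sees $s_h$ with probability $\gamma$ and otherwise receives the *partial* observation $(\rho_{h+1},\omega_h)$.
- **Communication.** Only agent 2 communicates, and its menu is $\mathcal X$. Trigger $m$ *fires*, disclosing $o_{2,h}$, exactly when $o_{2,h}$ is partial and $\omega_h=(m,0,+1)$. Each transmission has a fixed rational price $\lambda\in[0,1]$.
- **Reward.** Only agent 1 acts, choosing $a_h\in\{\pm1\}$. We set $r_0=0$ and $r_h=(1+a_hG_h)/2$ for $h\ge1$, where
$$G_h=\sigma_{h-1}\sigma_h\big(\mathrm{Acc}_h(\theta_h,x_{h-1},x_h)\oplus\xi_{h-1}\big).$$

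The two individual channels are $1/3$-observable and $\gamma$-observable, respectively. Hence Assumption II.2 and Assumption III.7 of [1] hold.

Whether it fires or stays silent, trigger $m$ reveals something about $\sigma_h$ only on the event $x_h=m$. Two consecutive triggers are therefore most valuable when they pass the check.

**Lemma III.4.** There is an explicit number $J^\circ$ such that $\mathcal L(\Phi)$ has $J^*=J^\circ$ if $\Phi$ is unsatisfiable, and $J^*\le J^\circ-2^{-O(L)}K^{-2}$ otherwise. The implied constant depends only on $\gamma$.

## IV. Solving Uncontrolled LTC Problems Provably

Proofs for this section are in §B.

**Theorem IV.1.** Fix $n$, $d$ and $\gamma>0$. Then $\gamma$-observable uncontrolled LTC with $n$ agents and delay $d$ has a planner with running time $N^{O(\log\log4M)}$.

### IV-A. Restarting the State Process

Put $\eta=\epsilon/(4H^2)$. Choose an integer $\ell=O(\log N)$ that is at least $d$ and satisfies Fact II.4. Block $k\ge0$ consists of the times $k\ell+1,\dots,(k+1)\ell$.

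In the *restarted model*, the first state of each block $k\ge1$ is drawn afresh from $\psi_{(k-1)\ell}(y)$, where $y$ lists the observations of block $k-1$. Everything else is unchanged. We write $\widehat J$ for values in this model.

**Lemma IV.2.** Every strategy $g$ satisfies $|\widehat J(g)-J(g)|\le\epsilon/4$.

From now on we work in the restarted model, with myopically optimal control.

### IV-B. One Sample for All Communication Actions

The *header* of step $t$ is $(\Lambda_t,m_t,Z_t)$, where $Z_t\subseteq\Lambda_t$ labels the disclosed items. For a given header, let $\chi_t$ indicate that the maps $\phi_{i,t}$ select exactly $Z_t$. This is a function of $o_{t-d+1:t}$.

A *record* $e$ at step $h$ lists compatible headers for the steps $t\ge1$ with $h-d<t<h$. It determines $\Lambda_h$. Let $\chi_e$ be the product of its indicators. There are at most
$$D=(3^{nd}M)^d$$
pairs $(e,m_h)$.

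Set $h_0=1$ and $h_k=k\ell+d$ for $k\ge1$. *Epoch* $k$ consists of the steps $h_k\le h<h_{k+1}$, and the last epoch ends at $H$. An epoch has at most $2\ell$ steps.

At step $h$ of epoch $k$, the *cell* of the common information is $c=(y,u,e)$. Here $y$ is as above, and is empty for $k=0$. The component $u$ lists the common items with times after $k\ell$, and $e$ is the record.

Let $P_y$ be the law of the process after time $k\ell$, given $y$. Let $P_0$ be the same law with block $k$ started from the uniform distribution. For $k=0$, let both be the law of the restarted model. In all cases,
$$P_y\le|\mathcal S|\,P_0. \tag{IV.1}$$

Fix a terminal payoff $W$ on the cells at the start of epoch $k+1$, bounded in absolute value by the number of steps remaining. In the last epoch, $W=0$. A terminal cell is determined by the values of $(u,e)$ at that step, so $W$ does not involve $y$.

Let $Q_h(c,m)$ be the optimal payoff for the rest of the epoch, including $W$, when $m_h=m$. Put $V_h(c)=\max_mQ_h(c,m)$. For fixed $y$, and for $u$ with $P_0(u)>0$, define a vector indexed by $m$ and by the records compatible with $u$:
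$$X_h(u)[e,m]=\frac{\pi(c)\,Q_h(c,m)}{P_0(u)},\qquad\pi(c)=P_y(u,\ \chi_e=1).\tag{IV.2}$$
At the terminal step, use $W$ in place of $Q_h$. Entries with $\pi(c)=0$ are zero.

**Lemma IV.3.** Cells are sufficient states for dynamic programming, and $\|X_h(u)\|_\infty\le|\mathcal S|H$. Moreover,
$$X_h(u)=x_h(u)+\mathbb E_{Z,w}\big[F_{u,Z,w}(X_{h+1}(w))\big].\tag{IV.3}$$
The law of $(Z,w)$ depends only on $(h,u)$. Each $F_{u,Z,w}$ maps $0$ to $0$ and is $2^{nd}$-Lipschitz in $\|\cdot\|_\infty$. Sampling $(Z,w)$, and evaluating $x_h$, $F$, $\pi$ and $P_0$, take time $N^{O(1)}$.

### IV-C. Multilevel Estimation

Plain nested sampling would solve (IV.3) in time $N^{O(\ell)}$. The next lemma pays for the accuracy only once.

**Lemma IV.4.** Suppose that vectors of dimension at most $D$ and sup norm at most $B$ satisfy a recursion of the form (IV.3). Suppose that it has depth $j$ and uses $A$-Lipschitz maps that fix $0$, with $A\ge1$. For $0<\delta\le B$, the root vector has an estimator with $\mathbb E\|\widehat X-X\|_\infty^2\le\delta^2$ that uses a sampled tree with
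$$(2A\log2D)^{O(j)}\,(2B/\delta)^{5}$$
nodes. The tree depends only on the sampling laws and these parameters. Terminal vectors are read only at its leaves.

### IV-D. The Planning Algorithm

Put $\delta=\epsilon/(12HD)$, and draw an independent random seed for each step $h$. Given $(h,u)$, the seed generates independent trees from Lemma IV.4 with accuracy $\delta/4$. Let $\widehat X_h(u)$ be the coordinatewise median of the resulting estimates. For $\pi(c)>0$, define
$$\widehat Q_h(c,m)=\widehat X_h(u)[e,m]\,P_0(u)/\pi(c).$$

Work backwards through the epochs. Let $\widehat V_k(c)$ be $\max_m\widehat Q_{h_k}(c,m)$, rounded to a multiple of $\delta$ and then clipped to $[-(H-h_k+1),\,H-h_k+1]$. Set it to zero if $\pi(c)=0$. Use $W=\widehat V_k$ in epoch $k-1$.

The output strategy chooses $m_h\in\arg\max_m\widehat Q_h(c,m)$, with fixed tie-breaking, and controls myopically. It acts arbitrarily on histories of probability zero.

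At the first step of an epoch there are only polynomially many $u$, and their trees do not depend on $y$. A single table of leaf values therefore serves every $y$, which keeps the recursion from extending across epochs.

## V. Concluding Remarks

For uncontrolled observable dynamics with additive rewards, fixed $n\ge2$, fixed $d\ge2$ and fixed $\gamma$, Theorem IV.1 gives exponent $O(\log\log N)$. Theorem III.1 shows that, under rETH, this is optimal already at $n=d=2$. In that case communication alone is harder than any polynomial, yet much easier than controlling an observable state.

We have not treated learning with an unknown model. Nor is the dependence on $n$ settled: for subset menus, our analysis gives an exponent linear in $n$, while Theorem III.2 gives $\Omega(\log n)$.

## References

[1] X. Liu, H. You, K. Zhang. Principled learning-to-communicate with quasi-classical information structures. arXiv:2603.03664, 2026. See also K. Zhang's IMSI lecture of May 21, 2026.

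[2] X. Liu, K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705.

[3] N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

[4] J. Foerster, Y. Assael, N. de Freitas, S. Whiteson. Learning to communicate with deep multi-agent reinforcement learning. NeurIPS, 2016.

[5] A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. IEEE Trans. Automat. Control, 2013.

[6] S. Sudhakara, D. Kartik, R. Jain, A. Nayyar. Optimal communication and control strategies in a multi-agent MDP problem. Preprint, 2021.

[7] H. You, K. Zhang. Joint communication-control strategy optimization with partially nested information structures: The linear-quadratic case. arXiv:2608.13535, 2026.

[8] O. Dobson, V. Jog, C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

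[9] C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. Math. Oper. Res., 1987.

[10] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. J. ACM, 1992.

[11] L. Babai, L. Fortnow, L. Levin, M. Szegedy. Checking computations in polylogarithmic time. STOC, 1991.

[12] M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.

[13] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.

[14] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. Preprint, 2023.

[15] J. Rust. Using randomization to break the curse of dimensionality. Econometrica, 1997.

[16] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci., 2001.

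[17] C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. J. Comput. Syst. Sci., 2008.

[18] L. Dümbgen, S. van de Geer, M. Veraar, J. Wellner. Nemirovski's inequalities revisited. Amer. Math. Monthly, 2010.

## A. Deferred Proofs of §III

### A-A. Proof of Lemma III.3

Put $\Delta=3b2^b$, let $q$ be the least prime at least $2\Delta$, and let $\mathcal X=\mathbb F_q^\Delta$. Split the variables into $L$ groups of size $b$. Identify the assignments to a group with $U=\{0,\dots,2^b-1\}\subset\mathbb F_q$.

For each clause $C$, interpolate its truth value by a polynomial $p_C$ in the at most three groups that it touches, with degree below $2^b$ in each. A group meets at most $3b$ clauses, so $p=\prod_Cp_C$ has degree below $\Delta$ in each variable. The sum of $p$ over $U^L$ is the number of solutions, which is $0$ or $1$.

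There are at most $3bL$ clauses. Split them into $L$ batches of size at most $3b$. Batch $j$ touches a set $\Gamma_j$ of at most $9b$ groups.

*Rounds $j\in[L]$.* The message is a polynomial $f_j$ of degree below $\Delta$. The first check is $\sum_{a\in U}f_1(a)=0$. For $j\ge2$, the check is
$$\sum_{a\in U}f_j(a)=f_{j-1}(\rho_{j-1}).$$

*Rounds $L+j$, for $j\in[L]$.* The message lists a field element $t_j$ and claimed values $(\tilde\rho_{j,i})_{i\in\Gamma_j}$. These fit because $1+9b\le\Delta$. With $t_0=f_L(\rho_L)$, the check requires
$$t_{j-1}=t_j\prod_{C\in\text{batch }j}p_C(\tilde\rho_j).$$
It also requires $\tilde\rho_{j,I}=\rho_I$ if $I\in\Gamma_j$, and $t_L=1$ if $j=L$. Every check is a function of $(\theta_h,m_{h-1},m_h)$.

*Completeness.* Let
$$f_j^*(T)=\sum_{a\in U^{L-j}}p(\rho_1,\dots,\rho_{j-1},T,a).$$
If $\Phi$ is unsatisfiable, the prover sends the polynomials $f_j^*$ and then the true challenges. For $t_j$ it sends the product of $p_C(\rho)$ over the batches after $j$. All checks pass.

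*Soundness.* Suppose that $\Phi$ is satisfiable. Let $B_0$ be the sure event. For $j\in[L]$, let $B_j$ be the event that one of the first $j$ checks fails or $f_j(\rho_j)\ne f_j^*(\rho_j)$.

Condition on $\rho_1,\dots,\rho_{j-1}$ with $B_{j-1}$ holding. If the first $j$ checks pass, then $f_j$ and $f_j^*$ have different sums over $U$. They are then distinct polynomials, and agree at fewer than $\Delta\le q/2$ points. Hence $\mathbb P(B_j)\ge\mathbb P(B_{j-1})/2$, and so $\mathbb P(B_L)\ge2^{-L}$.

Now suppose that $B_L$ holds and all conditions not involving $I$ are met. If every claimed challenge were correct, the product checks would give $f_L(\rho_L)=p(\rho)=f_L^*(\rho_L)$, a contradiction. So $\tilde\rho_{j,i}\ne\rho_i$ for some $j,i$. The messages depend only on $\rho$, so $I=i$ with conditional probability $1/L$, and then a check fails. ∎

### A-B. Proof of Lemma III.4

Every trigger fires with probability $\nu=(1-\gamma)/(4K)$. The expected total communication cost is thus $(2L+1)\lambda\nu$ for every strategy.

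Fix a strategy and a step $h\ge1$. Condition on $I$, on $\rho$, and on all tokens and observation noise up to step $h-2$. This fixes $m_{h-1}$. It leaves two possible values of $m_h$: a value $m^+$ if the trigger fires at $h-1$, and a value $m^-$ otherwise. Put
$$\alpha_h^\pm=\mathrm{Acc}_h(\theta_h,m_{h-1},m^\pm),\qquad Y=\sigma_{h-1}\big(\mathrm{Acc}_h(\theta_h,x_{h-1},m_h)\oplus\xi_{h-1}\big).$$

Given also the randomness of step $h-1$, the variable $G_h$ has mean zero, and it equals $Y$ when the trigger fires at $h$. Under that further conditioning,
$$\mathbb E[G_h\mathbb 1\{\text{fires at }h\}]=\nu Y=-\mathbb E[G_h\mathbb 1\{\text{silent at }h\}].\tag{A.1}$$

We compute the largest possible conditional value of $\mathbb E[a_hG_h]$ in three cases.

1. *Agent 1 sees $s_h$* (probability $1/3$). The maximum is $\mathbb E|G_h|=1/2$.
2. *She sees $s_{h-1}$ but not $s_h$* (probability $2/9$). By (A.1), the maximum is $2\nu\,\mathbb E|Y|$. If $m_h$ were always $m^-$, then $|Y|$ would have mean $1/2$, because $\xi_{h-1}$ is uniform. Firing at $h-1$ replaces the value $\alpha_h^-$ by $\alpha_h^+$. The maximum is therefore $\nu+2\nu^2(\alpha_h^+-\alpha_h^-)$.
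3. *She sees neither* (probability $4/9$). Her action depends only on whether each of the two triggers fired. We have $\mathbb E[Y\mathbb 1\{\text{fires at }h-1\}]=\nu\alpha_h^+$. If $m_h$ were always $m^-$, then $Y$ would have mean zero, so $\mathbb E[Y\mathbb 1\{\text{silent at }h-1\}]=-\nu\alpha_h^-$. By (A.1), the maximum is $2\nu^2(\alpha_h^++\alpha_h^-)$.

Averaging the three cases bounds the conditional expectation:
$$\mathbb E[a_hG_h]\le\frac16+\frac{2\nu}9+\frac{4\nu^2}3\alpha_h^++\frac{4\nu^2}9\alpha_h^-.\tag{A.2}$$
The admissible rule $a_h=\hat\sigma_{h-1}\hat\sigma_h$ attains equality. Here $\hat\sigma_t=\sigma_t$ if agent 1 has seen that sign. Otherwise $\hat\sigma_t$ is $+1$ if the trigger fired at $t$, and $-1$ if it did not.

Set
$$J^\circ=L\Big(\frac76+\frac{2\nu}9+\frac{16\nu^2}9\Big)-(2L+1)\lambda\nu.$$
Summing (A.2) over $h$ gives
$$J(g)\le J^\circ-\frac{2\nu^2}9\sum_{h=1}^{2L}\mathbb E[1-\alpha_h^-].\tag{A.3}$$

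The baseline has disclosed $\rho_1,\dots,\rho_{h-1}$ by the time $m_h$ is chosen. If $\Phi$ is unsatisfiable, the team can therefore follow the prover of Lemma III.3(a). Then every $\alpha_h^\pm$ equals $1$, and the value is $J^\circ$.

Suppose instead that $\Phi$ is satisfiable. Let $E$ be the event that neither agent ever sees the full state and that $\sigma_t=-1$ for all $0\le t\le2L$. It has probability $((1-\gamma)/3)^{2L+1}$ and is independent of $(I,\rho)$.

On $E$ no trigger fires. For fixed tokens, the communication actions then form a prover, and $\alpha_h^-$ is the result of its check $h$. By Lemma III.3(b), the sum in (A.3) is at least $\mathbb P(E)2^{-L}/L$. ∎

### A-C. Proof of Theorem III.1

Given a simple formula on $v$ variables and an integer $b\ge2$, put $L=\lceil v/b\rceil$. Pad the formula to $bL$ variables with unit clauses.

Concatenate $R=2^{O(L)}K^2$ independent copies of $\mathcal L(\Phi)$ in time, with $R$ large enough that $R$ times the gap in Lemma III.4 is at least $5$. Conditioning on the randomness of earlier copies turns any strategy into a strategy for the current copy, with no smaller payoff there. So the optimum is $RJ^\circ$ for an unsatisfiable formula, and at most $RJ^\circ-5$ otherwise. The size satisfies
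$$\log N=O(v/b+b^22^b),\tag{A.4}$$
with a constant depending only on $\gamma$.

Run a planner with $\epsilon=1$. Then estimate the value of its output to within $1$, with probability $0.99$, from $O(H^2)$ simulated episodes. A planner with running time $T$ thus decides the formula in time $N^{O(1)}T$.

For (a), take $b=\lfloor\frac12\log v\rfloor$. Then $\log N=O(v/\log v)$, so $T=O(N^{c\log\log N})$ gives total time $2^{O(cv)+o(v)}$.

For (b), take the largest $b$ with $K\le M$. Then $\log\log M=O(b)$, and $b\to\infty$ as $M\to\infty$. By (A.4), $T=O(N^{c\log\log M})$ gives total time $O_M(1)\cdot2^{O(cv+v/b)}$.

Both conclusions contradict Fact II.3 when $c$ is small and $M_0$ is large. ∎

### A-D. Proof of Theorem III.2

Put $k=\lceil\log K\rceil$, and read strings in $\{0,1\}^k$ as messages through a fixed surjection onto $\mathcal X$. Steps are again numbered $0,\dots,2L$.

*The instance.* For $h\ge1$, draw independent uniform signs $\zeta_h(j,\beta)$, with $j\in[k]$ and $\beta\in\{0,1\}$. For $h\le0$, set these signs to $+1$. The state is $(\theta_h,\zeta_{h-1},\zeta_h)$. There are $n=8k+3$ agents.

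- Two *monitors* each independently see $\theta_h$ with probability $\gamma$, and otherwise see $\rho_{h+1}$.
- For each $(j,\beta)$ and each parity, two *sensors* see $\zeta_t(j,\beta)$, where $t\in\{h-1,h\}$ has that parity.
- One *actor* sees nothing and chooses $(x,x',a)\in\{0,1\}^k\times\{0,1\}^k\times\{\pm1\}$.

Append an independent fair coin to each monitor's and sensor's observation. No other agent can then infer that observation before it is shared, as the regularity Assumption II.2 of [1] requires. Even with one agent removed, the others jointly see the state with probability at least $\gamma$. So both observability requirements hold.

With $\lambda=1/(2n)$, set $r_0=1/2$ and, for $h\ge1$,
$$r_h=\frac12+(k+1)\lambda\,a\,\mathrm{Acc}_h(\theta_h,x,x')\prod_{j=1}^k\zeta_{h-1}(j,x_j)\,\zeta_h(j,x'_j).$$
All rewards and costs lie in $[0,1]$.

*The value gap.* Call step $0$ *regular* if nothing is bought. Call step $h\ge1$ regular if exactly $k$ items are bought and they reveal $\zeta_h(j,\bar m_{h,j})$ for all $j\in[k]$, for some string $\bar m_h$.

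Let $g_h=\mathbb E[r_h-\frac12-\kappa_h\mid I,\rho,c_{h^+}]$. Under this conditioning, the undisclosed random signs are uniform and independent. The product in $r_h$ therefore has mean zero unless all its factors are known. This has three consequences.

- At a regular step $h\ge1$, we have $g_h\le\lambda$.
- At an irregular step $h\ge1$, we have $g_h\le0$. Either at least $k+1$ items were bought, or for some $j$ neither sign $\zeta_h(j,\cdot)$ is known.
- If steps $h-1$ and $h$ are regular and $\mathrm{Acc}_h(\theta_h,\bar m_{h-1},\bar m_h)=0$, then $g_h\le0$. Here $\bar m_0$ is arbitrary.

Also $g_0=0$ if step $0$ is regular, and $g_0\le-\lambda$ otherwise. Hence
$$\mathbb E\sum_hg_h\le2L\lambda-\lambda\,\mathbb P(\text{some step is irregular or some check fails}).$$

If $\Phi$ is unsatisfiable, the prover of Lemma III.3(a) attains $2L\lambda$.

Otherwise, condition on the event that no monitor ever sees $\theta_h$, which has probability $(1-\gamma)^{4L+2}$. Fix the signs and the coins. Until the first irregular step, $\bar m_h$ is a function of $\rho_1,\dots,\rho_{h-1}$. Extend these messages arbitrarily to a prover. Lemma III.3(b) gives a gap of at least $\lambda(1-\gamma)^{4L+2}2^{-L}/L$.

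*Conclusion.* All spaces have size $2^{O(k)}\mathrm{poly}(L)$. Repetition as in §A-C therefore gives (A.4) again. When $n$ is part of the input, take $b=\lfloor\frac12\log v\rfloor$. For fixed $n$, take the largest $b$ with $8k+3\le n$ and add idle agents, so that $\log n=O(b)$. The time estimates of §A-C finish the proof. ∎

## B. Deferred Proofs of §IV

### B-A. Proof of Lemma IV.2

Let $\varepsilon_k$ be the $\ell_1$ distance between the laws of $(o_{1:k\ell},s_{k\ell+1})$ in the two models. Then $\varepsilon_0=0$.

Within block $k$, the two models apply the same kernels. For $h$ in that block, their laws of $(o_{1:h},s_h)$ are thus within $\varepsilon_k$. The triangle inequality and Fact II.4 give $\varepsilon_{k+1}\le\varepsilon_k+\eta$.

For a fixed strategy, $r_h-\kappa_h$ is a function of $(o_{1:h},s_h)$ with values in $[-1,1]$. So the two values differ by at most $H^2\eta=\epsilon/4$. ∎

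### B-B. Proof of Lemma IV.3

Fix a communication strategy and a value of $c_{h^-}$ that it can reach. Since communication actions depend only on common information, this value occurs exactly when the common items take their listed values and $\chi_t=1$ for all $t<h$.

The indicators with $t\le h-d$ involve only common items. The others involve only $y$ and later items, because $\ell\ge d$. In the restarted model, the process after time $k\ell$ depends on earlier observations only through $y$. Its law given $c_{h^-}$ is therefore
$$P_y(\,\cdot\mid u,\ \chi_e=1),$$
whatever the strategy.

A control action affects only the current reward. By additivity, each agent should maximize the conditional mean of its own reward term. The resulting stage payoff $\bar r_h(c,m)$ and the law of the next cell depend only on $(c,m)$. This proves that cells are sufficient. Since $|Q_h|\le H$, (IV.1) gives the norm bound.

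Given $m$ and $Z\subseteq\Lambda_h$, form $e'$ from $e$ by appending the header $(\Lambda_h,m,Z)$ and dropping the header of step $h-d+1$. Let $w$ extend $u$ to the items in $Z$ and to those of time $h-d+1$. The dropped indicator $\chi_{h-d+1}$ is a function of $(y,w)$. If $h<d$, nothing is dropped and we set this indicator to $1$. Thus
$$P_y(w,\ \chi_e=1,\ \chi_h=1)=\chi_{h-d+1}\,\pi(y,w,e').$$

As $(Z,w)$ varies, these events partition $\{u,\ \chi_e=1\}$. The Bellman equation reads
$$\pi(c)Q_h(c,m)=\pi(c)\bar r_h(c,m)+\sum_{Z,w}\chi_{h-d+1}\,\pi(y,w,e')\,V_{h+1}(y,w,e').$$

Draw $Z$ uniformly among the subsets of $\Lambda_h$, and then draw $w$ from $P_0(\cdot\mid u)$. Dividing the last equation by $P_0(u)$ gives (IV.3), with
$$x_h(u)[e,m]=\frac{\pi(c)\bar r_h(c,m)}{P_0(u)},\qquad F_{u,Z,w}(X)[e,m]=2^{|\Lambda_h|}\,\chi_{h-d+1}\max_{m'}X[e',m'].$$
By (IV.1), no term with $P_0(w)=0$ contributes. The stated properties of $F$ follow from $|\Lambda_h|\le nd$.

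Finally, all the required probabilities and best responses can be computed by enumerating the $N^{O(d)}$ values of the undisclosed items. For each value, run the forward filtering recursion through at most two blocks. ∎

### B-C. Proof of Lemma IV.4

Write the recursion as $X(v)=x(v)+\mathbb E_wF_{v,w}(X(w))$. Set $\widehat X^{(0)}=0$ at every node. For $i\ge1$, let $\widehat X^{(i)}=X$ at terminal nodes. At other nodes, let
$$\widehat X^{(i)}(v)=x(v)+\sum_{t=1}^i\overline Y_t .$$
Here $\overline Y_t$ is the average of $16^{i-t}$ independent copies of
$$Y_t=F_{v,w}\big(\widehat X^{(t)}(w)\big)-F_{v,w}\big(\widehat X^{(t-1)}(w)\big).$$
Each copy samples a fresh child $w$ and uses it in both terms.

Write $|\!|\!|Y|\!|\!|=(\mathbb E\|Y\|_\infty^2)^{1/2}$. Put $a_j=B\,(A(1+6\tau))^j$, with $\tau$ from Fact II.5. We claim that, at a node $j$ levels above the terminal nodes,
$$|\!|\!|\widehat X^{(i)}(v)-X(v)|\!|\!|\le a_j2^{-i}.$$
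This is clear for $i=0$ and for $j=0$.

For the inductive step, the means of the $Y_t$ telescope to $\mathbb EF_{v,w}(\widehat X^{(i)}(w))$. The bias is thus at most $Aa_{j-1}2^{-i}$. Also $|\!|\!|Y_t|\!|\!|\le3Aa_{j-1}2^{-t}$. By Fact II.5 and the triangle inequality, the fluctuation is at most
$$\sum_{t=1}^i3\tau Aa_{j-1}2^{-t}4^{-(i-t)}\le6\tau Aa_{j-1}2^{-i}.$$
Adding the two bounds proves the claim.

The number of recursive calls is at most $5^j32^i$. This also follows by induction, since
$$1+\sum_{t=1}^i16^{i-t}\cdot2\cdot5^{j-1}32^t\le1+4\cdot5^{j-1}32^i\le5^j32^i .$$
Take the least $i$ with $2^i\ge a_j/\delta$. Then $32^i\le(2a_j/\delta)^5$, which gives the stated size. No sampling decision depends on a computed value. ∎

### B-D. Proof of Theorem IV.1

*Simultaneous accuracy.* The terminal payoff of an epoch depends only on the seeds of later epochs. Condition on those seeds and fix $(h,y,u)$. By Lemma IV.4 and Markov's inequality, a single run has error above $\delta$ with probability at most $1/16$. Rational distributions are sampled by rejection, with a cap on the attempts that adds at most $1/16$ to the failure probability of a run.

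The median is within $\delta$ whenever a majority of the runs are. There are at most $H(2^nN)^{3\ell}$ triples $(h,y,u)$. By Hoeffding's inequality and a union bound, $O(\log^2N)$ runs ensure that, with probability at least $2/3$,
$$\|\widehat X_h(u)-X_h(u)\|_\infty\le\delta\quad\text{for all }(h,y,u).\tag{B.1}$$
Assume (B.1) from now on.

*Near-optimality.* Under any strategy, the probability of occupying the cell $c=(y,u,e)$, given $y$, is at most $\pi(c)$. A record fixes which items appear in $u$, so $\sum_uP_0(u)=1$ for each record. Write $c_h$ for the cell at step $h$. By (IV.2) and (B.1),
$$\mathbb E\max_m|\widehat Q_h(c_h,m)-Q_h(c_h,m)|\le\delta\sum_e\sum_uP_0(u)\le\delta D.\tag{B.2}$$

We have $|V_{h_k}|\le H-h_k+1$, so clipping does not increase the error. Including the rounding, $\mathbb E|\widehat V_k-V_{h_k}|\le2\delta D$ under every strategy.

Telescope the Bellman equation within each epoch, and add over the epochs. Every communication strategy $g$, with myopic control, satisfies
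$$\Big|\widehat J(g)-\widehat V_0+\sum_h\mathbb E\big[V_h(c_h)-Q_h(c_h,m_h)\big]\Big|\le2H\delta D.$$
Each summand is nonnegative. For the output strategy, each is at most $2\delta D$, by (B.2). That strategy is therefore within $6H\delta D=\epsilon/2$ of optimal in the restarted model. By Lemma IV.2, it is $\epsilon$-team-optimal in the original model.

*Running time.* Apply Lemma IV.4 with $A=2^{nd}$, $B=|\mathcal S|H$ and depth at most $2\ell=O(\log N)$. Since $\log 2D=O(\log4M)$, the trees for one pair $(h,u)$ have total size
$$T_*=(\log4M)^{O(\log N)}N^{O(1)}=N^{O(\log\log4M)}.$$

At step $h_k$, the component $u$ contains items from at most $d-1$ times, so it takes $N^{O(1)}$ values. Generate all their trees. Going backwards in $k$, store $\widehat V_{k+1}$ at every leaf, for every compatible record.

Each stored value requires one evaluation of the estimator at step $h_{k+1}$, with the observations of block $k$ as its $y$. The trees used in that evaluation do not depend on $y$, and their leaf values have already been stored. Rounding keeps the bit lengths from growing across epochs. Preprocessing thus takes time $(NT_*)^{O(1)}$.

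The output consists of the seeds and these tables. To make a decision, each agent regenerates the trees for the current $(h,u)$ and evaluates $\widehat V_{k+1}$ at their leaves in the same way. This is a deterministic computation from the common information, and it also takes time $(NT_*)^{O(1)}=N^{O(\log\log4M)}$. ∎
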